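# Matching oracle truncation at a prescribed confidence level for nonnegative integrands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating importance weights requires a choice of rule, and the best choice depends on an unobserved bias. We ask how the cost of choosing from the sample grows with the number of rules on offer. For independent draws and a nonnegative integrand, it remains bounded. We extend the minimum unbiased risk estimate (MURE) of Ionides (2008) to a criterion of any even order $p$. Given $n\ge4p$ draws and any family of rules that never increase a weight, the minimizer has $L^p$ error within an absolute constant factor of the best rule in the family. A confidence version holds for $\delta\le1/20$ and $p$ near $\log(1/\delta)$. If some rule estimates the integral $H$ to within $\epsilon$ with probability $1-\delta$, then the selected rule is within a constant multiple of $\epsilon+\delta\|H\|/n$ with probability $1-5\delta$. No moment beyond the first is assumed, and the results cover Hilbert space integrands whose values have nonnegative inner products. The constants are explicit but large. For integrands that change sign, no estimator satisfies such an $L^p$ inequality, and we give tail conditions under which MURE converges at a strictly slower rate than the oracle.

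Key Words: Importance sampling; Oracle inequality; Heavy tails; U-statistic.

## 1 Introduction

Importance sampling estimates $H=\int h(x)f(x)\,dx$ from independent draws $X_1,\dots,X_n$ of a proposal density $g$, using the weights $w=f/g$. To stop a few weights from dominating, Ionides (2008) replaced $w$ by $w\wedge\tau$. More generally, we call a measurable function $v$ with $0\le v\le w$ a *rule*, and set

$$T(v)=\frac1n\sum_{i=1}^n h(X_i)v(X_i). \tag{1}$$

We write $T(\tau)$ when $v=w\wedge\tau$. Other rules let the threshold vary with $x$, or truncate separately at each step of a sequential sampler. Throughout, $h$ takes values in a real separable Hilbert space, $E_f\|h\|<\infty$, and $hf=0$ wherever $g=0$.

Ionides (2008) also proposed choosing $\tau$ to minimize an unbiased estimate of the mean squared error. In his examples this MURE threshold performed about as well as the *oracle*, the best nonrandom threshold. No guarantee was given. There is reason to doubt that one exists, since the estimated bias may have infinite variance and minimizing a noisy criterion invites overfitting.

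How large a family of rules can safely be searched in this way? And can the search match the oracle's error at a given confidence level, as well as in mean square? We show that any family can be searched, at any level with $\log(1/\delta)$ up to a constant fraction of $n$, provided that

$$\langle h(x),h(x')\rangle\ge0\quad\text{for all }x,x'. \tag{2}$$

Condition (2) holds for nonnegative scalar integrands, such as those arising in likelihood evaluation. It also holds for vectors of nonnegative integrands.

The closest earlier guarantees use Lepski's method. Orenstein (2018) selects a Winsorization level from a finite set under a bound on standardized third moments. His bound on the failure probability is proportional to the size of the set. Su et al. (2020) select from a finite ordered family with monotone bias bounds and simultaneously valid confidence bounds. Both compare the selected estimator with the best error *bound* in the family, and Su et al. describe comparison with the best actual error as the ideal. Under (2), we obtain that comparison for unordered, infinite families in any dimension. The earlier methods have much smaller constants and allow signed integrands.

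Minimizing an estimated risk also has a history in survey sampling (Hulliger, 1995). Other work studies particular estimators and involves no selection from a given family. Examples are Winsorized means (Rivest, 1994), Pareto smoothing (Vehtari et al., 2024), trimmed means (Lugosi and Mendelson, 2021; Oliveira et al., 2025), and distribution-dependent guarantees for scalar means (Dang et al., 2023).

Section 2 defines the criterion and Section 3 states the oracle inequalities. Section 4 shows that several of their restrictions are needed. Section 5 finds the rate of MURE for a class of signed integrands. Sections 6 and 7 give examples, and Section 8 explains why the number of rules plays no role. Proofs are in the appendices.

## 2 Risk estimates of order $p$

Write $w_i=w(X_i)$ and $Y_i=h(X_i)w_i$. A rule $v$ splits $Y_i$ into a retained part and a removed part,

$$A_i=h(X_i)v(X_i),\qquad D_i=Y_i-A_i .$$

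Thus $T(v)=\bar A$ has bias $-E[D_1]$. For a random vector $Z$, let $\|Z\|_p=(E\|Z\|^p)^{1/p}$.

Fix an even integer $p$ with $2\le p\le n$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Define $N(A)\ge0$ by

$$N(A)^p=E_\xi\Big\|\frac1{\sqrt{n(n-1)}}\sum_{i=1}^n\xi_i(A_i-\bar A)\Big\|^p ,$$

where only the signs are averaged over. This is a standard resampling measure of noise (Arlot et al., 2010). For the bias, we use the U-statistic

$$B(D)^p=\frac{(n-p)!}{n!}\sum_{i_1,\dots,i_p\text{ distinct}}\langle D_{i_1},D_{i_2}\rangle\langle D_{i_3},D_{i_4}\rangle\cdots\langle D_{i_{p-1}},D_{i_p}\rangle .$$

No draw appears twice in any product, so $E[B(D)^p]=\|E[D_1]\|^p$ even when $D_1$ has infinite variance. Under (2) every term is nonnegative, and we take $B(D)\ge0$. The criterion of order $p$ is

$$\hat r_p(v)=N(A)^p+B(D)^p. \tag{3}$$

For $p=2$, the first term is the usual unbiased estimate of the variance of $\bar A$. The second is $\|\bar D\|^2$ minus the estimated variance of $\bar D$. Hence $\hat r_2$ is exactly the MURE criterion, and $E[\hat r_2(v)]=E\|T(v)-H\|^2$.

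Given a family $\mathcal V$ of rules, let $\hat v$ minimize $\hat r_p$ over $\mathcal V$. We assume that a minimizer exists and that $T(\hat v)$ is measurable. This can be arranged for finite families and for the family of all thresholds.

For scalar $h$, $B(D)^p$ is a normalized elementary symmetric polynomial. The quantity $N(A)^p$ is a multiple of a Taylor coefficient of $\prod_i\cosh\{t(A_i-\bar A)\}$. Each evaluation of (3) therefore takes $O(np^2)$ operations.

## 3 Oracle inequalities

We state three results here and prove them in Appendix A.

**Theorem 1.** *Suppose that (2) holds, $p$ is even and $n\ge4p$. For every family $\mathcal V$ of rules,*

$$\|T(\hat v)-H\|_p\le106\,\inf_{v\in\mathcal V}\|T(v)-H\|_p .$$

The constant does not depend on $p$, $n$, the family or the dimension.

A rule can be accurate with high probability and yet have infinite $L^p$ error. The next result competes with such rules too. Let $q_\delta(v)$ be the smallest $\epsilon\ge0$ for which $P(\|T(v)-H\|>\epsilon)\le\delta$.

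**Theorem 2.** *Suppose that (2) holds and $0<\delta\le1/20$. Let $p$ be the smallest even integer with $p\ge\log(1/\delta)$, and suppose that $n\ge4p$. There is an absolute constant $C$ such that, for every family $\mathcal V$ of rules,*

$$P\Big[\|T(\hat v)-H\|>C\Big(\inf_{v\in\mathcal V}q_\delta(v)+\frac{\delta\|H\|}{n}\Big)\Big]\le5\delta .$$

The benchmark is the true error quantile of the best rule. The failure probability is $5\delta$ however many rules are searched, and the additive term is a relative error of order $\delta/n$. The proof gives $C=5100$. We have not tried to optimize the constants in Theorems 1 and 2.

For the original MURE, a shorter argument gives a much smaller constant.

**Theorem 3.** *Suppose that (2) holds, $p=2$ and $n\ge2$. For every family $\mathcal V$ of rules,*

$$E\|T(\hat v)-H\|^2\le9\,\inf_{v\in\mathcal V}E\|T(v)-H\|^2 .$$

*No smaller constant is valid for all $n\ge2$ and all families.*

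## 4 Limits to adaptation

One might hope for a single estimator that satisfies Theorem 1 for every $p$, or for all integrands. Neither is possible, even against the oracle for a single threshold.

**Theorem 4.** *Fix $n\ge2$ and an even $p$. Let $\hat H$ be a function of the pairs $(h(X_i),w_i)$. Suppose that, for some $K<\infty$,*

$$\|\hat H-H\|_p\le K\inf_\tau\|T(\tau)-H\|_p \tag{4}$$

*for all $f$, $g$ and scalar $h\ge0$. Then $n\ge p$. Moreover, for some such $f,g,h$, the mean squared error of $\hat H$ is at least $p/4$ times that of the best threshold.*

*The MURE threshold estimator satisfies (4) for no even $p>2$. No estimator satisfies (4) for all bounded real $h$.*

The proof is in Appendix B. The sample size condition in Theorem 1 is therefore necessary up to a factor of four, and the estimator must depend on the loss. Devroye et al. (2016) found a related dependence on the confidence level for sub-Gaussian mean estimators.

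The additive term in Theorem 2 is also needed. Take $f=g$, and let $h$ be the indicator of a set of probability $1-\eta$, where $\eta$ is either $0$ or $\delta/n$. In both cases, all the sampled values of $h$ equal 1 with probability at least $1-\delta$. On that event, the threshold $\tau=1-\eta$ has no error, so $\inf_\tau q_\delta(\tau)=0$. An estimator sees the same data in both cases, and so errs by at least $\delta/(2n)$ in one of them.

## 5 Integrands that change sign

The last assertion of Theorem 4 exploits an oracle that benefits from cancellation in the bias. MURE can also fail in a way that has nothing to do with a lucky oracle. Without (2), the estimated squared bias can be very negative. A single large summand then rewards the threshold for introducing bias of the opposite sign.

**Theorem 5.** *Let $h$ be real with $|h|\le1$, let $n\ge2$, and let $\hat\tau$ minimize $\hat r_2$ over all thresholds. Then*

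$$E(T(\hat\tau)-H)^2\le36\,E_g\big[w\wedge(w^2/n)\big]. \tag{5}$$

*If $H\ne0$, then as $n\to\infty$ with $f,g,h$ fixed,*

$$E(T(\hat\tau)-H)^2\ge(1-o(1))\,\tfrac{9}{64}H^2\,n\,P_g\big(-\mathrm{sign}(H)\,hw>11n/|H|\big). \tag{6}$$

Suppose that $H\ne0$, and that $P_g(w>z)$ and $P_g(-\mathrm{sign}(H)hw>z)$ are both of exact order $z^{-(1+\alpha)}$, with $0<\alpha<1$. Theorem 5 then shows that MURE has mean squared error of exact order $n^{-\alpha}$. By contrast, the risk of $T(\tau)$ is at most

$$\rho(\tau)=n^{-1}E_g[(w\wedge\tau)^2]+\{E_g[(w-\tau)_+]\}^2 .$$

At $\tau=n^{1/(1+\alpha)}$ this is $O(n^{-2\alpha/(1+\alpha)})$, the rate found by Ionides (2008). MURE thus loses a power of $n$.

The remedy is to select the rule for the vector integrand $(h_+,h_-)$, which satisfies (2), and then subtract the two coordinates. The error for $H$ is at most $\sqrt2$ times the error for the pair, so Theorems 1–3 apply with the oracle for the pair as benchmark. For $|h|\le1$ and $p=2$, the mean squared error is at most $18\inf_\tau\rho(\tau)$.

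## 6 A toy example

Following Ionides (2008), let $f$ be standard normal and let $g$ be normal with mean zero and variance $\sigma^2<1/2$. Then $P_g(w>z)$ has exact order $z^{-(1+\alpha)}(\log z)^{-1/2}$, where $\alpha=\sigma^2/(1-\sigma^2)<1$.

First let $0\le h\le1$, and put $L=\log(1/\delta)$. Bernstein's inequality at $\tau=(n/L)^{1/(1+\alpha)}$ gives

$$q_\delta(\tau)=O\big((L/n)^{\alpha/(1+\alpha)}\big).$$

For $\delta$ and $n$ as in Theorem 2, the selected threshold attains this order with probability $1-5\delta$. It needs no knowledge of $\alpha$ and no grid of thresholds.

Now let $h=1$ on $[-1,1]$ and $h=-1$ elsewhere, so that $H>0$. Take $\sigma^2=1/3$, giving $\alpha=1/2$. By Theorem 5, MURE has mean squared error of exact order $(n\log n)^{-1/2}$. Applying MURE to $(h_+,h_-)$ reduces this to $O(n^{-2/3})$.

## 7 Examples with many rules

**Sequential importance sampling.** Suppose that $n$ independent paths have weights $w=u_1\cdots u_m$. Truncating at each step gives

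$$v_0=1,\qquad v_j=(v_{j-1}u_j)\wedge\tau_j .$$

Since $v_m\le w$, all $m$ thresholds can be tuned together on the sample used for estimation. For $h\ge0$, the constants in Section 3 do not depend on $m$.

**Approximating the whole target.** Let $k$ be a bounded positive definite kernel with $k\ge0$, such as a Gaussian kernel, and suppose that $g>0$ wherever $f>0$. The integrand $h(x)=k(x,\cdot)$ satisfies (2). The error $\|T(v)-H\|$ is then the maximum mean discrepancy between the weighted sample and the target (Gretton et al., 2012).

Here a large family can be much better than a single threshold. Take $f=g$ on a finite set of cells with probabilities $\pi_x$, and let $h(x)$ be the $x$th coordinate vector. Let $\mathcal V$ contain the indicator of every set of cells. Theorem 3 bounds the risk by

$$9\sum_x\min(\pi_x^2,\ \pi_x/n).$$

There is no logarithm of the number of cells, although one is unavoidable for the corresponding Gaussian problem (Donoho and Johnstone, 1994). Suppose that one cell has mass $n^{-1/2}$ and the remaining mass is spread evenly over $n^2$ cells. The bound is then $O(n^{-3/2})$, whereas every single threshold has risk at least of order $n^{-1}$.

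## 8 Discussion

Selection arguments usually show that the criterion is close to its expectation for all candidates at once. That is where the size of the family enters. Proposition 1 below replaces this step with a deterministic fact: on any sample, two rules with small criterion values give nearly the same estimate. The selected rule may have a criterion value far below its true risk, but its estimate must still be close to the oracle's. Probability is needed only to control the criterion at the oracle's rule.

Our results leave several matters open. The draws must be independent, so particle filters with resampling are not covered. For vector integrands, direct evaluation of (3) takes $n^{O(p)}$ operations, and we have no efficient method for large $p$. The constants in Theorems 1 and 2 establish that the cost of selection is bounded, but they are too large to serve as numerical error bounds.

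## A Proofs of the oracle inequalities

For vectors $a=(a_1,\dots,a_n)$ and an index set $I$ of size $m\ge2$, let $\bar a_I$ be the average over $I$. Put

$$V_I(a)=\frac{\sum_{i\in I}\|a_i-\bar a_I\|^2}{m(m-1)},\qquad U_I(a)=\frac{\sum_{i,j\in I,\ i\ne j}\langle a_i,a_j\rangle}{m(m-1)} .$$

We drop the subscript for the full sample, so that $\hat r_2=V(A)+U(D)$. Expanding the squares gives

$$\|\bar a_I\|^2=V_I(a)+U_I(a). \tag{7}$$

Let $D$ and $D'$ be the removed parts for two rules. Under (2), $\langle D_i,D_j'\rangle\ge0$ for all $i,j$, and so

$$U_I(D'-D)\le U_I(D)+U_I(D'). \tag{8}$$

**Proposition 1.** *Suppose that (2) holds, $p$ is even and $n\ge4p$. On every sample, any two rules $v,v'$ satisfy*

$$\|T(v)-T(v')\|\le10\{N(A)+N(A')\}+\tfrac32\{B(D)+B(D')\}.$$

*Proof.* We first find a large subsample on which $U_I(D)$ is small. Let $u\ge0$ be the minimum of $U_I(D)$ over sets with $|I|\ge n-p+2$. View $B(D)^p$ as the expectation of a product of $p/2$ nonnegative factors, with the indices drawn uniformly without replacement. Given the earlier indices, each factor has conditional mean $U_I(D)\ge u$, where $I$ is the set of unused indices. Hence $B(D)^p\ge u^{p/2}$.

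There is therefore a set $I$, omitting at most $p-2$ indices, with $U_I(D)\le B(D)^2$. Choose $I'$ in the same way for $D'$. Set $J=I\cap I'$ and $m=|J|$. Then

$$m\ge n-2p+4\ge n/2+4\ge2p+4,\qquad |I|\le m+p-2 .$$

Since the inner products are nonnegative,

$$U_J(D)\le\frac{|I|(|I|-1)}{m(m-1)}U_I(D)\le\tfrac94B(D)^2 ,$$

and likewise for $D'$.

Let $\Delta=A-A'=D'-D$. Jensen's inequality gives $V(\Delta)\le N(\Delta)^2$, so

$$V_J(\Delta)\le\frac{n(n-1)}{m(m-1)}V(\Delta)\le4N(\Delta)^2 .$$

Combining these bounds with (7) and (8),

$$\|\bar\Delta_J\|\le2N(\Delta)+\tfrac32\{B(D)+B(D')\}. \tag{9}$$

It remains to restore the omitted indices. We use the familiar fact that the $p$th moment of a Rademacher sum controls any $O(p)$ of its terms (cf. Montgomery-Smith, 1990). We have

$$m(\bar\Delta-\bar\Delta_J)=\sum_{i\notin J}(\Delta_i-\bar\Delta).$$

The event that $\xi_i=1$ for all $i\notin J$ has probability at least $4^{-p}$. Given that event, the conditional mean of $\sum_i\xi_i(\Delta_i-\bar\Delta)$ is the sum just displayed. By Jensen's inequality,

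$$n^pN(\Delta)^p\ge4^{-p}m^p\|\bar\Delta-\bar\Delta_J\|^p ,$$

so $\|\bar\Delta-\bar\Delta_J\|\le8N(\Delta)$. Add this to (9), and use $N(\Delta)\le N(A)+N(A')$. □

**Proposition 2.** *Suppose that (2) holds, $p$ is even and $n\ge4p$. Fix $v\in\mathcal V$. Let the $X_i$ be independent draws from any one distribution under which $A_1$ and $D_1$ are integrable. Put $s=\|\bar A-E[A_1]\|_p$ and $b=\|E[D_1]\|$. Then*

$$\|T(\hat v)-T(v)\|_p\le46s+13b .$$

*Proof.* The values of $N$ and $B$ at $\hat v$ are each at most

$$\hat r_p(\hat v)^{1/p}\le\hat r_p(v)^{1/p}\le N(A)+B(D).$$

Proposition 1 therefore gives

$$\|T(\hat v)-T(v)\|\le21.5\,N(A)+13\,B(D).$$

We know that $\|B(D)\|_p=b$. To bound $N(A)$, fix the signs and put $Z_i=A_i-E[A_i]$. Then

$$\sum_i\xi_i(A_i-\bar A)=(1-\bar\xi)\sum_{\xi_i=1}Z_i-(1+\bar\xi)\sum_{\xi_i=-1}Z_i .$$

Each partial sum is a conditional expectation of $\sum_iZ_i$, and so has $L^p$ norm at most $ns$. The whole expression has norm at most $2ns$. Averaging over the signs and using $n\ge8$ gives $\|N(A)\|_p\le2\sqrt{8/7}\,s$. Finally, $43\sqrt{8/7}<46$. □

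Theorem 1 follows from Proposition 2. If $R=\|T(v)-H\|_p$, then $b\le R$ and $s\le2R$. Hence $\|T(\hat v)-H\|_p\le(1+92+13)R$.

For Theorem 2, we convert a bound on one quantile into a conditional moment bound. The stopping argument is that of Hoffmann-Jørgensen (1974). For such comparisons of quantiles and moments, see Hitczenko and Montgomery-Smith (2001).

We use Lévy's inequalities (Ledoux and Talagrand, 1991, Proposition 2.3). For independent symmetric vectors $Z_i$ with partial sums $S_j$, these state that $P(\max_j\|S_j\|>t)$ and $P(\max_i\|Z_i\|>t)$ are each at most $2P(\|S_n\|>t)$.

**Proposition 3.** *Suppose that (2) holds, $0<\delta\le1/20$ and $2\le p\le2+\log(1/\delta)$. Let $v$ be a rule with $P(\|T(v)-H\|>\epsilon)\le\delta$. There is a set $\Omega$ such that $G=\{X_1,\dots,X_n\in\Omega\}$ has probability at least $1-4\delta$. Conditionally on $G$, with $\mu=E_G[A_1]$,*

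$$\|T(v)-\mu\|_p\le30\epsilon,\qquad\|\mu-H\|\le32\epsilon,\qquad\|E_G[D_1]\|\le32\epsilon+5\delta\|H\|/n .$$

*Proof.* Let $A^*$ come from an independent copy of the sample, and put $W_j=n^{-1}\sum_{i\le j}(A_i-A_i^*)$. Then $P(\|W_n\|>2\epsilon)\le2\delta$. By Lévy's inequality,

$$P(\|A_1-A_1^*\|\le2n\epsilon)^n\ge1-4\delta .$$

By Fubini's theorem, there is a vector $a$ with $P(\|A_1-a\|\le2n\epsilon)^n\ge1-4\delta$. Set

$$\Omega=\{x:\|h(x)v(x)-a\|\le2n\epsilon\},\qquad\eta=P(X_1\notin\Omega).$$

Then $P(G)=(1-\eta)^n\ge1-4\delta\ge4/5$, and

$$\frac{n\eta}{1-\eta}\le(1-\eta)^{-n}-1\le5\delta . \tag{10}$$

Given $G$, the draws remain independent and identically distributed, and $P_G(\|T(v)-H\|>\epsilon)\le5\delta/4$. Now form $W_j$ from two independent samples with this conditional law. Its steps have norm at most $4\epsilon$, and Lévy's inequality gives

$$P_G\big(\max_j\|W_j\|>2\epsilon\big)\le5\delta .$$

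When the walk first exceeds $6l\epsilon$ in norm, its norm is at most $6l\epsilon+4\epsilon$. To exceed $6(l+1)\epsilon$, the independent remainder of the walk must move by more than $2\epsilon$. By induction,

$$P_G\big(\max_j\|W_j\|>6l\epsilon\big)\le(5\delta)^l,\qquad l=0,1,2,\dots$$

Thus $\|W_n\|$ is stochastically dominated by $6\epsilon\{1+\zeta/\log(1/(5\delta))\}$, where $\zeta$ is standard exponential. We have $\|\zeta\|_p\le p$, and the assumptions on $p$ and $\delta$ give $p\le4\log(1/(5\delta))$. Hence $\|W_n\|_p\le30\epsilon$. Jensen's inequality gives the first claim.

With conditional probability at least $15/16$, we have $\|T(v)-H\|\le\epsilon$, and hence $\|T(v)-\mu\|\ge\|\mu-H\|-\epsilon$. Therefore

$$\|\mu-H\|\le\epsilon+(16/15)^{1/p}\,30\epsilon\le32\epsilon .$$

For the last claim, write

$$H-(1-\eta)\mu=(1-\eta)E_G[D_1]+E[Y_1;\,X_1\notin\Omega].$$

By (2), the two vectors on the right have nonnegative inner product. It follows that

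$$(1-\eta)\|E_G[D_1]\|\le\|H-(1-\eta)\mu\|\le(1-\eta)\|H-\mu\|+\eta\|H\| .$$

Divide by $1-\eta$ and apply (10). □

To obtain Theorem 2, fix $v\in\mathcal V$ and put $\epsilon=q_\delta(v)$. Apply Proposition 2 conditionally on the event $G$ of Proposition 3. Under that conditional law,

$$\|T(\hat v)-H\|_p\le47(30\epsilon)+13\Big(32\epsilon+\frac{5\delta\|H\|}n\Big)+32\epsilon\le1858\Big(\epsilon+\frac{\delta\|H\|}n\Big).$$

By Markov's inequality, the error exceeds $e$ times this bound with conditional probability at most $e^{-p}\le\delta$. Adding $P(G^c)\le4\delta$ gives the failure probability $5\delta$, and $1858e<5100$. Now let $q_\delta(v)$ decrease to its infimum over $\mathcal V$.

*Proof of Theorem 3.* Fix $v\in\mathcal V$, and let $\hat A,\hat D$ correspond to $\hat v$. By (7), (8) and the nonnegativity of $U$,

$$\|T(\hat v)-T(v)\|^2\le2V(\hat A)+2V(A)+U(\hat D)+U(D)\le2\hat r_2(\hat v)+2\hat r_2(v)\le4\hat r_2(v).$$

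Taking expectations gives $\|T(\hat v)-T(v)\|_2\le2\|T(v)-H\|_2$. The triangle inequality yields the constant $3^2$.

For sharpness, take $n=2$ and two points $x,y$, with $g(y)=\pi$ and $f(y)=\pi/4$. Choose $h>0$ so that $hw$ equals 3 at $x$ and 2 at $y$. Offer two thresholds, $\infty$ and $w(x)(3-d)/3$, where $0<d<2$. The finite threshold exceeds $w(y)=1/4$, so it changes only the summand at $x$, to $3-d$.

On a sample containing both points, the criterion values are $1/4$ and $(1-d)^2/4$. The finite threshold is selected, and its error has magnitude $(1+d)/2-\pi$ for small $\pi$. Such samples have probability $2\pi(1-\pi)$, while the untruncated risk is $\pi(1-\pi)/2$. As $\pi\to0$, the ratio of risks is at least $(1+d)^2-o(1)$. Let $d$ increase to 2. □

## B Proofs for Sections 4 and 5

*Proof of Theorem 4.* Take $f=g$, and let $h$ be the indicator of a set of probability $\pi$. The threshold zero has error $\pi$. If $\hat H$ takes the value $t$ on a particular sample with $j$ ones, then (4) gives

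$$\pi^j(1-\pi)^{n-j}|t-\pi|^p\le K^p\pi^p .$$

Letting $\pi\to0$ shows that $t=0$ whenever $j<p$. When $\pi=1$, the threshold one has no error, so $t=1$ when $j=n$. Hence $n\ge p$.

Now put $\pi=p/(2n)$. By Markov's inequality, there are fewer than $p$ ones with probability at least $1/2$. So $\hat H$ has mean squared error at least $\pi^2/2$, while the untruncated risk is at most $\pi/n$. The ratio is at least $p/4$.

On a sample with exactly two ones, $\hat r_2(\tau)=\tau^2V(Y)+(1-\tau)^2U(Y)$ for $\tau\le1$, with $U(Y)>0$. MURE therefore returns a positive estimate, which rules out (4) for $p>2$.

Finally, if $h=\pm1$ with equal probabilities, the threshold zero has no error. Then (4) forces $\hat H=0$ on every sample of signs. This contradicts $\hat H=1$ on the sample of all ones. □

*Proof of (5).* Let $\kappa=E_g[w\wedge(w^2/n)]$, and note that $E_g[w]\le1$. Let $A,D$ correspond to $\hat\tau$. Since $V(A)+U(D)\le\hat r_2(\infty)=V(Y)$, identity (7) gives

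$$\bar D^2\le V(D)+V(Y)\le\frac2{n(n-1)}\sum_iw_i^2 .$$

Let $F=\{\max_iw_i\le n\}$. Then $E[\bar D^2;F]\le4\kappa$, and

$$E[(\bar Y-H)^2;F]\le n^{-1}E_g[w^2;w\le n]+(E_g[w;w>n])^2\le\kappa .$$

So $F$ contributes at most $10\kappa$ to the risk.

To handle $F^c$, relabel the sample so that $w_1\ge w_2\ge\cdots\ge w_n$. We claim that $|A_1|\le w_2$. This is clear if $\hat\tau\le w_2$. For $\tau\ge w_2$, the criterion is a constant plus $(A_1-y)^2/n^2$, where $y$ is the mean of $Y_2,\dots,Y_n$. At a minimum over this range, $A_1$ lies between $h(X_1)w_2$ and $y$. Both have magnitude at most $w_2$, which proves the claim. Consequently,

$$T(\hat\tau)^2\le\frac4{n^2}\Big(\sum_{i\ge2}w_i\Big)^2\le\frac4{n^2}\sum_{i\ne j}w_iw_j .$$

Return to the original labels. For $i\ne j$, a union bound gives

$$E[w_iw_j;F^c]\le2E_g[w;w>n]+nP_g(w>n)\le3\kappa .$$

Also $P(F^c)\le\kappa$ and $|H|\le1$. So $F^c$ contributes at most $24\kappa+2\kappa$, for a total of $36\kappa$. □

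*Proof of (6).* Replacing $h$ by $-h$ if necessary, suppose that $H=-\beta<0$. Use primes for averages over $i\ge2$, and define the event

$$F_1=\{Y_1>11n/\beta,\ \ \bar w'\le2,\ \ |\bar Y'+\beta|\le\beta/8\}.$$

By independence and the law of large numbers, $P(F_1)=(1-o(1))P(Y_1>11n/\beta)$.

On $F_1$, every threshold satisfies

$$|U(D)-2D_1\bar D'/n|\le4,\qquad0\le D_1\le Y_1 .$$

In particular, $\hat r_2(0)\le-\tfrac74\beta Y_1/n+4$. On the other hand, any threshold with $\bar D'\ge-\beta/2$ has $\hat r_2\ge-\beta Y_1/n-4$. This exceeds $\hat r_2(0)$, because $\beta Y_1/n>11$.

It follows that $\bar D'<-\beta/2$ at $\hat\tau$. Since $A_1\ge0$,

$$T(\hat\tau)\ge\frac{n-1}n(\bar Y'-\bar D')\ge-\tfrac58\beta=H+\tfrac38\beta .$$

Define $F_2,\dots,F_n$ by giving each other index the role of index 1. These events are disjoint, since on $F_i$ we have $w_i>11n$ while the other weights sum to less than $2n$. Adding their contributions gives (6). □
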